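# The cost of compensating undersampled sensors in incremental and diffusion hard thresholding pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed incremental hard thresholding pursuit (DIHTP), a sensor with many measurements can make up for a sensor with few. We determine the exchange rate for sensors that are too undersampled to have the restricted isometry property.

A fixed number of nodes take $m_j\ge(1+\gamma)s$ Gaussian measurements of an $s$-sparse vector in $\mathbb R^N$, with $\gamma>0$ fixed. We assume that $L=\ln(N/s)\to\infty$, $s\ge L^{10}$ and $m_{\min}=o(sL/\ln L)$. For the best ordering of the ring, recovery of all sparse signals has a sharp threshold at

$$\sum_j\ln\frac{m_j}{s}=(2+o(1))\,\frac{s\ln(N/s)}{m_{\min}-s}.$$

The cost is thus exponential in the deficiency of the weakest node, and further weak nodes cost nothing to leading order. Twice the threshold suffices for every ordering. In the diffusion mode with two-way links, convergence from all initial estimates requires each neighbor of a weak node to pay the entire cost.

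**Keywords:** Compressive sensing, Heterogeneous sensor networks, Hard thresholding pursuit, Uniform recovery, Sharp threshold.

## 1. Introduction

Compressive sensing (CS) recovers an $s$-sparse vector of length $N$ from about $s\ln(N/s)$ linear measurements. Hard thresholding pursuit (HTP) does so by alternating a support selection with a least-squares fit. It recovers every $s$-sparse vector when the restricted isometry constant satisfies $\delta_{3s}<1/\sqrt3$ [1].

Several thresholding methods have been adapted to sensor networks. Iterative hard thresholding, which has no least-squares step, is distributed in [2] and [3]. The pursuit in [4] needs the restricted isometry property (RIP) only for the average of the sensing matrices, but its nodes exchange these matrices and their measurements. In [5] only estimates are exchanged, and convergence is proved when $\delta_{3s}<1/3$ at every node.

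Azarnia, Tinati, Sharifi and Shiri [6] introduced the two algorithms studied here: DIHTP, which passes one estimate around a ring, and its diffusion counterpart DDHTP. They showed that one lap of a ring of $J$ nodes multiplies the error by at most

$$\prod_{j=1}^J\sqrt{\frac{2(\delta^j_{3s})^2}{1-(\delta^j_{2s})^2}},\tag{1}$$

and concluded that one node can compensate for a shortage of measurements at another.

We ask how far this compensation reaches and what it costs. The bound (1) cannot say, because it needs $\delta^j_{2s}<1$ at every node. For Gaussian matrices this already requires order $s\ln(N/s)$ measurements at every node. A formal extrapolation, with factors $\sqrt{s\ln(N/s)/m_j}$, suggests that a shortage by some factor is repaid by a surplus of the same factor, and that the shortages of different nodes multiply. We show that both predictions are wrong for strongly undersampled nodes.

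Two earlier ideas enter our analysis. Bah and Tanner [7] bounded the smallest sparse singular value of a Gaussian matrix from below by roughly $(s/N)^{s/(m-s)}$. Using this bound at each node would charge every weak node separately, and we show that these worst cases cannot occur together along a trajectory. For the converse we plant a sparse near-null vector, using the negatively spiked Wishart model that Ding, Kunisky, Wein and Bandeira [8] applied to RIP certification, and the second-moment method of [9]. The main work is then to show that this vector traps the algorithm forever, although the same matrices are reused in every lap.

Under the Gaussian model and the assumptions of Section 2, our contributions are the following.

- We prove uniform, noise-robust recovery for sorted rings that contain nodes without the RIP, including nodes with fewer than $2s$ measurements. To our knowledge, no earlier guarantee for DIHTP covers such nodes.
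- We prove a matching failure result for every ordering, from the zero initial estimate.
- For DDHTP, we give a necessary condition for global convergence on every cycle through a weak node. For two-way links it matches our sufficient condition, which requires zero self-weights at the weak nodes and RIP-level budgets at the others.

**Notation:** Table 1 lists the main symbols. Positive constants $C,c$ may change from line to line and depend only on $J,\gamma,\varepsilon$ and the combination weights. "With high probability" (w.h.p.) means with probability tending to one.

*Table 1: Main symbols*

| Symbol | Description |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $z_T$ | The vector $z$ with its entries outside $T$ set to zero |
| $A_T$, $A_T^\dagger$ | The columns of $A$ in $T$ and their pseudoinverse, with values placed on $T$ |
| $\mathrm{top}_s(z)$ | Indices of $s$ largest entries in modulus, with ties broken arbitrarily |
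| $L$ | $\ln(N/s)$ |
| $g_j$, $D_j$ | Gain and deficiency of node $j$, defined in (5) |

## 2. Preliminaries

Node $j\in\{1,\dots,J\}$ observes

$$y_j=A_jx+e_j\in\mathbb R^{m_j},\tag{2}$$

where $x\in\mathbb R^N$ has at most $s$ nonzero entries. The matrices $A_j$ are independent and have independent $\mathcal N(0,1/m_j)$ entries, the normalization used in the experiments of [6].

Given an input $\varphi$, the node computes a proxy, a support and an estimate:

$$p=\varphi+A_j^{\top}(y_j-A_j\varphi),\qquad T=\mathrm{top}_s(p),\qquad \mathcal F_j(\varphi)=A_{j,T}^\dagger y_j.\tag{3}$$

Throughout, $J\ge2$, $\gamma>0$ and $\varepsilon\in(0,1)$ are fixed. Limits are taken along a sequence of problems with

$$L\to\infty,\qquad s\ge L^{10},\qquad m_j\ge(1+\gamma)s\quad\text{for all }j.\tag{4}$$

The *gain* and the *deficiency* of node $j$ are

$$g_j=\frac12\ln\frac{m_j}{s},\qquad D_j=\frac{sL}{m_j-s}\le\frac L\gamma.\tag{5}$$

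We put $g=\sum_jg_j$ and $D=\max_jD_j$. A node is *deficient* if $D_j/\ln L\to\infty$, or equivalently $m_j=o(sL/\ln L)$.

A deficient node has no RIP. Indeed, for a fixed unit vector $r$, w.h.p. at least $s$ entries of $A_j^\top r$ exceed $\sqrt{L/m_j}$. Hence $\delta_s^j\ge sL/m_j-1\to\infty$.

## 3. The compensation thresholds

We treat the incremental mode first and the diffusion mode afterwards. All theorems assume (4).

### 3.1. Incremental strategy

#### 3.1.1. DIHTP algorithm

Starting from an $s$-sparse vector $x^0$, lap $n$ computes

$$x_0^n=x^{n-1},\qquad x_j^n=\mathcal F_j(x_{j-1}^n)\quad(j=1,\dots,J),\qquad x^n=x_J^n.\tag{6}$$

#### 3.1.2. Recovery above the threshold

**Theorem 1:** Suppose that some node is deficient.

(a) If $m_1\le\dots\le m_J$ and $g\ge(1+\varepsilon)D$, then w.h.p., for all $s$-sparse $x$ and $x^0$, all noise vectors and all $n$,

$$\|x^n-x\|\le e^{-\varepsilon Dn/2}\|x^0-x\|+C\max_j\|e_j\|.\tag{7}$$

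(b) For any ordering, if $g\ge(2+\varepsilon)D$, then the same conclusion holds in the noise-free case.

The proof is in Appendix A.

For a given $x$ and no noise, only finitely many estimates can occur. So (7) implies that every node outputs $x$ exactly after finitely many laps.

The condition involves the sum of the gains but only the maximum of the deficiencies. A weak node can amplify an error by about $e^{D_j}$, provided that it fits on a very unusual support. However, its residual lies in a space of small dimension, so it has few possible choices of new indices. Consecutive weak nodes must therefore share the freedom contained in one incoming support, and that freedom is enough for only one full amplification.

#### 3.1.3. Failure below the threshold

**Theorem 2:** Suppose that some node is deficient and $g\le(1-\varepsilon)D$. For any ordering, w.h.p. there is an $s$-sparse $x$ such that noise-free DIHTP with $x^0=0$ has $x_j^n\ne x$ for every node $j$ and every lap $n$.

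The proof is in Appendix B.

Theorems 1 and 2 show that sorting the nodes is an optimal ordering to leading order, with threshold $g=D$. They also show that cooperation can destroy a guarantee. A node with $sL^{100}$ measurements recovers every sparse signal when it works alone [1]. On a ring with one deficient partner, it never recovers some of them.

### 3.2. Diffusion strategy

#### 3.2.1. DDHTP algorithm

Fix weights $c_{jl}\ge0$ with $\sum_lc_{jl}=1$. Node $j$ *listens to* node $l$ if $c_{jl}>0$. Starting from $s$-sparse vectors $x_j^0$, the algorithm computes

$$x_j^n=\mathcal F_j\Big(\sum_lc_{jl}x_l^{n-1}\Big).\tag{8}$$

We consider noise-free measurements.

#### 3.2.2. Recovery above the threshold

**Theorem 3:** Suppose that each node is either deficient or has $m_j\ge C_0sL$, where $C_0$ is a sufficiently large constant. Suppose that every deficient node $w$ has $c_{ww}=0$, and that $g_l\ge(1+\varepsilon)D_w$ whenever $l$ listens to $w$. Then w.h.p. $x_j^n\to x$ at every node, for all $s$-sparse signals and initial estimates.

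The proof is in Appendix C.

#### 3.2.3. Failure below the threshold

**Theorem 4:** Let $\Gamma$ be a cycle of at least two distinct nodes, each listening to its predecessor. Suppose that $\Gamma$ contains a deficient node $w$ and

$$\sum_{j\in\Gamma}g_j\le(1-\varepsilon)D_w.\tag{9}$$

Then w.h.p. there are an $s$-sparse $x$ and $s$-sparse initial estimates for which no node of $\Gamma$ ever outputs $x$. The self-weights and the budgets outside $\Gamma$ are arbitrary, subject to (4).

The proof is in Appendix D.

With two-way links, $w$ forms a cycle with each of its neighbors, and $g_w=o(D_w)$. Every neighbor therefore needs $s\,e^{(2-o(1))D_w}$ measurements. On a ring, the same cost can be divided among all the nodes.

## 4. Examples

Let some nodes take $\lceil(1+\gamma)s\rceil$ measurements each. Let them be followed on the ring by $t$ helpers with $\lceil s(N/s)^\theta\rceil$ measurements each, where $\theta>0$. Theorems 1 and 2 place the threshold at

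$$\theta=\frac{2}{t\gamma},\tag{10}$$

whatever the fixed positive number of weak nodes.

- If the weak nodes take $5s$ measurements, one helper needs $\sqrt{Ns}\,(N/s)^{o(1)}$. The exponent is the same for one weak node and for nineteen.
- If $\gamma>2$, one helper with $o(N)$ measurements can suffice. If $\gamma<2$, a single helper fails even with $N$ Gaussian measurements. The dividing line is $3s$ measurements per weak node.
- Nodes with $1.5s$ measurements cannot identify all $s$-sparse vectors by any method. After five helpers with $\theta=0.9$ are added, they all recover every such vector.

## 5. Conclusions

For Gaussian sensors in the regime (4), with at least one deficient node, the best-ordered DIHTP ring recovers all sparse signals when its total gain exceeds its largest deficiency by a fixed factor. It fails when the gain falls short by a fixed factor. In DDHTP the corresponding requirement applies to every cycle through a deficient node.

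These are worst-case results for the update (3). The signals that cause failure depend on the matrices and may have a large dynamic range, so typical signals may be cheaper. We have not determined whether the factor two in Theorem 1(b) is needed for some orderings.

## Appendix A. Proof of Theorem 1

We use two standard facts.

**Lemma 1:** (i) [10, Theorem 4.6.1] Let $G$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries. Let $V$ be a fixed subspace of dimension at most $t$. With probability at least $1-2e^{-t}$,

$$|\langle u,(I-G^\top G)u'\rangle|\le C\big(\sqrt{t/m}+t/m\big)\|u\|\|u'\|\quad\text{for all }u,u'\in V.$$

(ii) [11, Proposition A.3] For an $a\times b$ standard Gaussian matrix with $a\ge b\ge2$,

$$\Pr(\sigma_{\min}\le t)\le\left(\frac{e\sqrt a\,t}{a-b+1}\right)^{a-b+1}.$$

Write $\delta_j=\delta^j_{3s}$, which may exceed one. Part (i) and a union bound give, w.h.p.,

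$$\delta_j\le C\big(\sqrt{sL/m_j}+sL/m_j\big)\le CLe^{-g_j}.\tag{A.1}$$

For $|T|=s$, let $\kappa_j(T)=\max\{1,1/\sigma_{\min}(A_{j,T})\}$. For a fixed unit vector $r$, define

$$X_j(r,T)=(m_j-s)\ln_+\frac{1}{C_1\sigma_{\min}((I-rr^\top)A_{j,T})},\qquad C_1=\frac{e(1+\gamma)}\gamma.$$

This variable is independent of $A_j^\top r$. By part (ii) with $a=m_j-1$,

$$\Pr(X_j(r,T)\ge t)\le e^{-t},\qquad \kappa_j(T)\le C_1e^{X_j(r,T)/(m_j-s)}.\tag{A.2}$$

There are at most $e^{s(L+1)}$ supports. Taking $t=s(L+2)$ gives, w.h.p.,

$$\max_T\kappa_j(T)\le Ce^{D_j}.\tag{A.3}$$

The next lemma follows the argument of [1], without assuming $\delta_j<1$.

**Lemma 2:** Let $\varphi$ be a convex combination of $s$-sparse vectors within distance $R$ of $x$, and let $T$ be selected in (3). Then

$$\|\mathcal F_j(\varphi)-x\|\le4\kappa_j(T)(1+\delta_j)(\delta_jR+\|e_j\|).$$

*Proof:* Drop the index $j$, and take $S\supseteq\operatorname{supp}x$ with $|S|=s$. The proxy is $p=x-\zeta$, where $\zeta=(I-A^\top A)(x-\varphi)-A^\top e$. Since $\|p_{S\setminus T}\|\le\|p_{T\setminus S}\|$,

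$$\|x_{S\setminus T}\|\le\sqrt2\,\|\zeta_{S\Delta T}\|\le\sqrt2\big(\delta R+\sqrt{1+\delta}\,\|e\|\big).$$

The claim follows from $x-\mathcal F(\varphi)=x_{S\setminus T}-A_T^\dagger(Ax_{S\setminus T}+e)$. ∎

In a lap, let $T_0$ be an $s$-set containing the support of the input, and let $T_j$ be the set selected by node $j$. If the residual at node $j$ is zero, its output equals its input however ties are broken. In that case we take $T_j=T_{j-1}$.

**Lemma 3:** Put $\nu=1$ for a sorted ring, and $\nu=2$ for an arbitrary noise-free ring. W.h.p., every possible lap satisfies

$$\sum_j\ln\kappa_j(T_j)\le(\nu+\varepsilon/4+o(1))D.$$

*Proof:* Put $D_0=\sqrt{D\ln L}$, so that $\ln L=o(D_0)$ and $D_0=o(D)$. Call node $j$ *weak* if $D_j\ge D_0$. By (A.3), the other nodes contribute $o(D)$.

*Step 1: pools of candidates.* Choose $\theta$ such that a standard normal variable exceeds $\theta$ in modulus with probability $sL^2/N$. Then $\theta\le\sqrt{2L}$. The normal hazard rate at $t\ge0$ is at most $t+1$, so lowering $\theta$ by $2/\sqrt L$ multiplies this probability by at most $e^3$ for large $L$.

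Let $\xi$ be indexed by a set $I$ with $|I|\ge N-2s$. Its *pool* is

$$\mathcal P(\xi)=\{i:|\xi_i|\ge\theta-2/\sqrt L\}.$$

Call $\xi$ *regular* if at least $3s$ entries have modulus at least $\theta$ and $|\mathcal P(\xi)|\le50sL^2$. By Chernoff's bound, a standard Gaussian vector is regular with probability at least $1-2e^{-csL^2}$.

Suppose that $\xi$ is regular, and that on $I\setminus T_{j-1}$ the proxy is a positive multiple of a vector $\xi'$ satisfying

$$\|(\xi'-\xi)_Z\|\le\sqrt s\,L^{-2}\quad\text{for all }Z\subseteq I,\ |Z|\le s.\tag{A.4}$$

Then $Y=\{i:|\xi_i'-\xi_i|>1/\sqrt L\}$ has at most $s/L^3$ elements. At least $s$ indices of $I\setminus(T_{j-1}\cup Y)$ have $|\xi_i'|\ge\theta-1/\sqrt L$. Every index of $I$ outside $\mathcal P(\xi)\cup Y$ has a strictly smaller value. Hence

$$T_j\subseteq I^c\cup T_{j-1}\cup\mathcal P(\xi)\cup Y.\tag{A.5}$$

There are at most $e^s$ choices of $Y$. Given $I,\xi,T_{j-1}$, this leaves at most $e^s(51eL^2)^s=e^{o(sL)}$ choices of $T_j$.

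*Step 2: weak nodes.* Fix an $L^{-4}$-net of the unit sphere of $\mathbb R^{m_j}$. Since $m_j\le CsL/D_0$, its size can be taken at most $(3L^4)^{m_j}=e^{o(sL)}$. W.h.p., $\xi=\sqrt{m_j}A_j^\top r$ is regular for every net point $r$, with $I=\{1,\dots,N\}$.

Let $r'$ be the direction of the actual residual, let $r$ be a nearest net point, and put $\xi'=\sqrt{m_j}A_j^\top r'$. The left side of (A.4) is at most

$$\sqrt{m_j(1+\delta_j)}\,L^{-4}\le C\sqrt s\,L^{-3}.$$

So (A.5) holds, whatever the signal and the noise.

*Step 3: other nodes, needed only for $\nu=2$.* Here $m_j>sL/D_0$. Lemma 1(ii) and a union bound give $\sigma_{\min}(A_{j,U})\ge e^{-3D_0}$ w.h.p. for all $|U|=2s$.

For each $U$, fix an $e^{-4D_0}$-net of the unit sphere of $\mathbb R^U$, of size $e^{O(sD_0)}=e^{o(sL)}$. W.h.p., for all $U$ and all net points $u$, the vector

$$\xi=\sqrt{m_j}\,A_{j,U^c}^\top A_ju/\|A_ju\|$$

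is regular, with $I=U^c$.

Let $S\supseteq\operatorname{supp}x$ be an $s$-set, and choose $U\supseteq S\cup T_{j-1}$ by a fixed rule. Let $u'$ be the direction of the incoming error and $u$ a nearest net point. Define $\xi'$ by replacing $u$ with $u'$ in the numerator only. The left side of (A.4) is at most

$$\sqrt{m_j}\,\delta_je^{-D_0}\le C\sqrt s\,Le^{-D_0}.$$

So (A.5) holds again. Given $A_j,S,T_{j-1}$, there are $e^{o(sL)}$ choices of $T_j$.

*Step 4: one joint union bound.* Fix a net point $r_j$ for each weak node. Condition on the vectors $A_j^\top r_j$ and on the matrices of all other nodes, and suppose that the vectors above are regular.

In a sorted ring the weak nodes come first. By Step 2, their supports belong to a family of $e^{(1+o(1))sL}$ sequences, where the main factor counts $T_0$. In an arbitrary noise-free ring, Steps 2 and 3 give $e^{(2+o(1))sL}$ sequences, where the main factor counts $(S,T_0)$.

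These families are determined by the conditioning. For each member, the variables $X_j(r_j,T_j)$ of the weak nodes are still independent and satisfy (A.2). Their sum exceeds $t$ with probability at most $e^{-(1-o(1))t}$ as $t\to\infty$. A union bound over the family and over the $e^{o(sL)}$ choices of $(r_j)$ gives, w.h.p.,

$$\sum_{j\text{ weak}}X_j(r_j,T_j)\le(\nu+\varepsilon/4)sL.$$

Since $1/(m_j-s)\le D/(sL)$, the lemma follows from (A.2). ∎

*Proof of Theorem 1:* By Lemma 2 and (A.1), node $j$ multiplies the incoming error by at most $L^3\kappa_j(T_j)e^{-g_j}$ and its own noise by at most $L^3\kappa_j(T_j)$. By Lemma 3, the factor for a whole lap is at most

$$\exp\big((\nu+\varepsilon/4+o(1))D-g\big)\le e^{-\varepsilon D/2}.$$

This proves (b) and the noise-free part of (a).

In a sorted ring, the noise of node $j<J$ reaches the end of the lap with factor at most

$$\exp\Big(\sum_{l\ge j}\ln\kappa_l(T_l)-\sum_{l>j}g_l+o(D)\Big).$$

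If $j$ is weak, then $\sum_{l\le j}g_l=O(\ln L)$, so Lemma 3 bounds this factor by one. Otherwise the first sum is $o(D)$ and the second is at least $g_J\ge D/J$, with the same result.

Finally, $m_J/(sL)\to\infty$, so $\delta_J=o(1)$ and the noise of node $J$ enters with a bounded factor. Summing a geometric series over the laps gives (7). ∎

## Appendix B. Proof of Theorem 2

We work with general weights and a cycle $\Gamma$ through a deficient node $w$ that satisfies (9). For Theorem 2, $\Gamma$ is the ring, each node listens only to its predecessor, and $D_w=D$. Put

$$k=\lfloor s/L^9\rfloor,\quad B=\lceil D_w/\ln L\rceil,\quad q=(B+1)k,\quad h=s-q,\quad\omega=e^{-(1-\varepsilon/2)D_w}.$$

For large $L$ we have $B=o(L)$, $k\ge L-1$, $q\le s/L^8$ and $\binom Nq\le e^{2qL}$.

### B.1. Planting a near-null vector

Take $h$ disjoint groups of $n_0=\lfloor N/h\rfloor$ coordinates. Choose one coordinate uniformly in each group. Give these coordinates independent values, uniform on $[-2,-1]\cup[1,2]$. Normalize the result to a unit vector $v$, and let $H$ be its support.

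**Lemma 4:** Let $G$ be independent of $v$ and distributed as $A_w$. The total variation distance between the laws of $A_w$ and $G(I-(1-\omega)vv^\top)$ tends to zero.

*Proof:* Put $m=m_w$ and $\beta=1-\omega^2$. Given $v$, the planted rows have covariance $(I-\beta vv^\top)/m$. A Gaussian integral, as in [9], shows that the second moment of the likelihood ratio is

$$\mathbb E(1-\beta^2\rho^2)^{-m/2},\qquad\rho=\langle v,v'\rangle,$$

where $v'$ is an independent copy of $v$. It suffices to bound this by $1+o(1)$. Put $Y=\sqrt{1-\rho^2}$.

*The event $Y\ge1/L$.* Here $-\ln(1-\rho^2)\le3\rho^2\ln L$. The integrand is therefore at most $e^{ah\rho^2}$, where $a=3m\ln L/(2h)=o(L)$.

The number $Z$ of groups in which $v$ and $v'$ use the same coordinate is $\mathrm{Bin}(h,1/n_0)$. Given $Z=i$, the positions and the moduli, $\rho$ is a sum of $i$ random signs with coefficients at most $4/h$. For $i\le h/(64a)$, the sub-Gaussian moment bound gives

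$$\mathbb E[e^{ah\rho^2}\mid Z=i]\le(1-32ai/h)^{-1/2}\le1+32ai/h.$$

These values of $i$ contribute at most $1+32a/n_0=1+o(1)$. For larger $i$, use $\rho^2\le4i/h$ and $\Pr(Z=i)\le(64ea/n_0)^i$. Since $n_0\ge e^L/2$, their contribution is at most

$$\sum_{i\ge1}(64ea\,e^{4a}/n_0)^i=o(1).$$

*The event $Y<1/L$.* If $Y\le t\le1/L$, then $\|v\mp v'\|^2\le2t^2$ for one choice of sign. Each group with different positions contributes at least $1/(2h)$ to this squared norm. So the positions agree in at least $h'=\lceil h-4h/L^2\rceil$ groups.

On any $h'$ such groups, the unnormalized values of $v'$ lie within $3t\sqrt h$ of a segment of length at most $4\sqrt h$ determined by $v$. This neighborhood is covered by $C/t$ balls of volume at most $(Ct)^{h'}$. A union bound over the choice of groups gives

$$\Pr(Y\le t)\le C^hn_0^{-h'}t^{h'-1}.$$

Also $1-\beta^2\rho^2\ge\max(Y,\omega)^2$. Summing over the scales $t=2^i\omega$ bounds the contribution of this event by

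$$C^mn_0^{-h'}\omega^{-(m-h'+1)}=\exp\big(-(\varepsilon/2-o(1))sL\big).$$

Here we used $m=o(sL)$, $s-h'=o(s)$ and $D_w(m-s)=sL$. ∎

We may therefore assume that $A_l=G_lP_l$, where the $G_l$ are independent Gaussian matrices, $P_w=I-(1-\omega)vv^\top$, and $P_l=I$ for $l\ne w$.

### B.2. The signal and its errors

Choose disjoint $k$-sets $Q_0,\dots,Q_B\subset H^c$ uniformly and independently of the $G_l$. Let $Q$ be their union. Define the $s$-sparse signal

$$x_i=\Lambda\quad(i\in H),\qquad x_i=\sigma_iL^b\quad(i\in Q_b).\tag{B.1}$$

The signs $\sigma_i$ and the large number $\Lambda$ will be chosen later. For Lemmas 5 and 6 we condition on $v$ and the sets $Q_b$.

Let $\widehat G_l$ consist of the columns of $G_l$ outside $H$, projected onto the orthogonal complement of the range of $G_{l,H}$. Given $G_{l,H}$, it is a Gaussian matrix with $m_l-h\ge cm_l$ rows in a suitable orthonormal basis. Put

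$$\widehat E_l=I-\frac{m_l}{m_l-h}\widehat G_l^\top\widehat G_l,\qquad\eta_l=\sqrt{qL/m_l}\le L^{-7/2}.$$

By Lemma 1, the following hold w.h.p.:

- $\|G_{l,H}\|\le C$ and $\|G_{l,H}^\dagger\|\le C$.
- Every principal submatrix of $\widehat E_l$ or $I-G_l^\top G_l$ of order at most $(J+2)q$ has norm at most $C\eta_l$.
- The principal submatrix of $\widehat E_l$ on $Q$ has norm at most $C\eta_l/\sqrt L$.

A *state* of node $l$ is its least-squares estimate on a set $H\cup F_l$, where $F_l\subset H^c$ and $|F_l|=q$. The missed set is $M_l=Q\setminus F_l$.

For $u$ supported outside $H$, write $\Pi_lu=u-G_{l,H}^\dagger G_lu$. The normal equations show that the error $d_l$, defined as $x$ minus the estimate, is

$$d_l=P_l^{-1}\Pi_lu_l,\qquad u_l=x_{M_l}-f_l,\qquad f_l=\widehat G_{l,F_l}^\dagger\widehat G_lx_{M_l}.\tag{B.2}$$

The bounds above give $\|f_l\|\le C\eta_l\|x_{M_l}\|$, and $\|\Pi_lu\|\le C\|u\|$ for $2q$-sparse $u$.

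The errors (B.2) do not depend on $\Lambda$, and there are finitely many states. So for large $\Lambda$, a node whose inputs are states selects all of $H$, and its output is again a state.

We say that a state *has level $b$* if

$$|M_l\cap Q_b|\ge k/2\qquad\text{and}\qquad\|x_{M_l}\|\le\sqrt k\,L^{b+2}.\tag{B.3}$$

For $b=B$ the second condition is automatic.

### B.3. How an error passes through a node

**Lemma 5:** There is a constant $c_1>0$ such that w.h.p. the following holds for all signs, all input states and every node $j$. Put

$$R=\max_{l:\,c_{jl}>0}\|P_jd_l\|,\qquad\tau=c_1\sqrt{L/m_j}\,R.$$

If $\tau>2$, the output has level $b$, where $b$ is the largest element of $\{0,\dots,B\}$ with $2L^b<\tau$.

*Proof:* The signs and the sets $F_l$ have at most $2^qe^{2JqL}=e^{o(s)}$ joint configurations. We fix a configuration in each probability estimate and then take a union bound. Outside $H$, the proxy is

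$$p=x-\sum_lc_{jl}(I-G_j^\top G_j)P_jd_l.\tag{B.4}$$

*Step 1: the perturbation is small on $Q$.* For an input $l\ne j$, (B.2) gives

$$P_jd_l=P_j\Pi_lx_{M_l}-P_j\Pi_lf_l+\alpha_lv,$$

with $\alpha_l=0$ unless $l=w$. The three terms are independent of $G_j$. Their norms are at most $CR$, $CL^{-7/2}R$ and $CR$. The first has at most $4^q$ possible values, the second has at most $2^qe^{2qL}$, and the third has a fixed direction.

Apply Lemma 1(i) to the span of one term and $\mathbb R^U$, where $|U|=q$. Take $t=3q$ for the first and third terms when $U=Q$, and $t=6qL$ in all other cases. The contribution of $l$ to (B.4) then has norm at most $C\eta_jR/\sqrt L$ on $Q$, and at most $C\eta_jR$ on every $U$.

For $l=j$ we have $G_jP_jd_j=\widehat G_ju_j$. Outside $H$,

$$(I-G_j^\top G_j)P_jd_j=\frac h{m_j}u_j+\Big(1-\frac h{m_j}\Big)\widehat E_ju_j.$$

The normal equations give $(\widehat E_ju_j)_{F_j}=-f_j$. This expression is therefore $(h/m_j)x_{M_j}$ plus a vector bounded entrywise in modulus by $\widehat E_ju_j$. The latter has norm at most $C(\eta_j/\sqrt L+\eta_j^2)\|x_{M_j}\|$ on $Q$, and at most $C\eta_j\|x_{M_j}\|$ on every $U$.

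Consequently, outside $H$,

$$p=\tilde x-\zeta,\qquad\|\zeta_Q\|\le C\eta_jR/\sqrt L,\qquad\max_{|U|\le q}\|\zeta_U\|\le C\eta_jR,\tag{B.5}$$

where $\tilde x=x-c_{jj}(h/m_j)x_{M_j}$ satisfies $c|x_i|\le|\tilde x_i|\le|x_i|$.

*Step 2: the residual is large.* The residual is

$$r=G_jd^\circ+c_{jj}\widehat G_ju_j,\qquad d^\circ=P_j\sum_{l\ne j}c_{jl}d_l.$$

Put $R_0=\max_{l:\,c_{jl}>0}\|x_{M_l}\|$. The component of $r$ orthogonal to the range of $G_{j,H}$ is $\widehat G_j\sum_lc_{jl}u_l$. The vectors $x_{M_l}$ agree in sign on common coordinates, and each relevant $f_l$ has norm $o(R_0)$. Hence $\|r\|\ge cR_0$.

If $R/R_0$ exceeds a sufficiently large constant, the maximum defining $R$ is attained at $l=w\ne j$, and all other terms have norm at most $CR_0$. Lemma 1(i) gives $\|G_jd^\circ\|\ge\|d^\circ\|/2$ for all configurations. So in this case $\|r\|\ge c_{jw}R/2-CR_0$. In both cases $\|r\|\ge c_1R$ for a constant $c_1>0$.

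*Step 3: false indices displace true ones.* The vector $r$ depends on $G_j$ only through the columns in $H\cup Q\cup\bigcup_lF_l$. Condition on those columns and on the other matrices. The remaining proxy entries are independent $\mathcal N(0,\|r\|^2/m_j)$ variables.

The expected number with modulus at least $\sqrt{L/m_j}\,\|r\|$ is at least $cs\,e^{L/2}/\sqrt L$. By Chernoff's bound, fewer than $q$ occur with probability at most $e^{-s}$. So in every configuration at least $q$ indices outside $H\cup Q$ have $|p_i|\ge\tau$.

By (B.5), at most $Cq/L=o(k)$ indices of $Q$ have $|\zeta_i|\ge\tau/2$. Since $L^b<\tau/2$, at least half of $Q_b$ has $|p_i|<\tau$. These indices rank below $H$ and below $q$ false indices, so they are missed.

Let $M$ be the new missed set and $U$ the set of selected false indices. Then $|M|=|U|\le q$ and $\|p_M\|\le\|p_U\|$. By (B.5), $\|x_M\|\le C\sqrt q\,\tau$. If $b<B$, then $\tau\le2L^{b+1}$, and

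$$\|x_M\|\le C\sqrt{(B+1)k}\,L^{b+1}\le\sqrt k\,L^{b+2}.$$

This proves (B.3). ∎

### B.4. Amplification at the deficient node

**Lemma 6:** Put $K=\omega^{-1}L^{-6}$. W.h.p. the signs can be chosen so that, for every $b$, every state of node $w$ with level $b$ satisfies $\|d_w\|\ge K\sqrt k\,L^b$.

*Proof:* Put $a=(G_{w,H}^\dagger)^\top v$. Since $G_{w,H}^\top a=v$, we have $\|a\|\ge c$. The variables

$$\xi_i=\sqrt{m_w}\,(G_w^\top a)_i/\|a\|,\qquad i\notin H,$$

are independent and standard normal. By (B.2),

$$\|d_w\|\ge|\langle v,d_w\rangle|\ge c\,\omega^{-1}m_w^{-1/2}|\langle\xi,u_w\rangle|.$$

W.h.p., three quarters of each $Q_b$ have $|\xi_i|\ge1/10$, because the failure probability is at most $(B+1)e^{-ck}$. Also, w.h.p. any $q$ entries of $\xi$ have norm at most $C\sqrt{qL}\le CL\sqrt k$.

Choose $\sigma_i=\operatorname{sign}\xi_i$. Every missed index then contributes a nonnegative term to $\langle\xi,x_{M_w}\rangle$. By (B.3),

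$$\langle\xi,u_w\rangle\ge\frac{kL^b}{40}-CL\sqrt k\cdot L^{-7/2}\sqrt k\,L^{b+2}\ge\frac{kL^b}{50}.$$

Since $k/m_w\ge L^{-10}/2$, the claim follows. ∎

### B.5. Closing the cycle

Lemma 5 holds for all signs, so we may use those of Lemma 6. Put $K_w=K$, $K_l=1$ for $l\ne w$, and $\rho_j=L^{-6}e^{-g_j}<1$.

Suppose that $j$ listens to $l\ne j$ and that the state of $l$ has level $b$. Then $R\ge K_l\sqrt{k/2}\,L^b$, and hence

$$\tau\ge cL^{-4}e^{-g_j}K_lL^b>2L\rho_jK_lL^b.$$

If $\rho_jK_lL^b\ge1$, Lemma 5 gives the output a level $b'$ with

$$L^{b'}\ge\min\{L^B,\ \rho_jK_lL^b\}.\tag{B.6}$$

List the cycle as $j_1,\dots,j_\mu=w$. By (9),

$$K\prod_{j\in\Gamma}\rho_j\ge e^{\varepsilon D_w/2-O(\ln L)}\ge1,\qquad\text{and}\qquad K\le L^B.$$

Define $\lambda_1=L^B$ and $\lambda_t=\rho_{j_t}\lambda_{t-1}$ for $t\ge2$. Then $1\le\lambda_t\le L^B$ for every $t$, and $\rho_{j_1}K\lambda_\mu\ge\lambda_1$.

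Call a state of $j_t$ *trapped* if it has a level $b$ with $L^b\ge\lambda_t$. By (B.6), we obtain:

> (∗) If all inputs of a node of $\Gamma$ are states and the input from its predecessor is trapped, then its output is trapped.

A state of level $B$ is trapped at every node of $\Gamma$, and a trapped state differs from $x$.

*Proof of Theorem 2:* It remains to reach a trapped state from zero. First run DIHTP on the signal $\mathbf 1_H$. If no selected set ever contains $H$, this signal proves the theorem. Otherwise, stop at the first update whose selected set $T$ contains $H$.

Almost surely, no ties occur up to that update. To see this, fix $v$ and a preceding support that does not contain $H$, or the zero start. The incoming error is nonzero and independent of the current matrix. For $i\ne i'$, each expression $p_i\pm p_{i'}$ is thus a nonconstant polynomial in that matrix, which has a density. There are finitely many such expressions.

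By scale invariance and continuity, the signal (B.1) selects the same sets up to that update when $\Lambda$ is large. Given $v$, the set $T$ is independent of $Q_B$, so

$$\mathbb E\big[|T\cap Q_B|\ \big|\ v,T\big]=\frac{kq}{N-h}=o(k).$$

W.h.p. the resulting state therefore has level $B$. By (∗), every later output is trapped. Every earlier output misses part of $H$. So no output equals $x$.

The existence of a failing signal is a property of the matrices alone. Lemma 4 transfers it to the original model. ∎

## Appendix C. Proof of Theorem 3

By Lemma 2, (A.1) and (A.3), w.h.p.

$$\|x_j^n-x\|\le\beta_j\max_{l:\,c_{jl}>0}\|x_l^{n-1}-x\|.$$

Here $\beta_j=e^{(1+\varepsilon/2)D_j}$ for a deficient node. For any other node $\beta_j=C\sqrt L\,e^{-g_j}$, which is at most $1/2$ when $C_0$ is large.

Put $\pi_j=2\beta_j$ for deficient nodes and $\pi_j=1$ otherwise. A deficient node has $g_j=O(\ln L)$, so by hypothesis it listens to no deficient node. If a node $j$ listens to a deficient node $w$, then

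$$\beta_j\pi_w\le C\sqrt L\,e^{-\varepsilon D_w/2}\le1/2.$$

Thus $\beta_j\pi_l\le\pi_j/2$ whenever $c_{jl}>0$. The quantity $\max_j\|x_j^n-x\|/\pi_j$ is therefore at least halved in every iteration. ∎

## Appendix D. Proof of Theorem 4

Use the planted model and the signal of Appendix B. Choose a $q$-set $F$ disjoint from $H\cup Q$, and initialize every node with its least-squares estimate on $H\cup F$.

All initial states have level $B$, and for large $\Lambda$ all later estimates are states. By (∗) and induction, every node of $\Gamma$ is trapped at every iteration. Lemma 4 transfers the conclusion to the original model. ∎
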